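# STALL OR SPIKE: THE SINGULAR VALUE PARAMETERIZATION AT LARGE WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *singular value parameterization* (SVP) stores a weight matrix as two orthogonal factors and a vector of singular values, and trains all three. It has been proposed as a way to keep spectral norms small in continual learning while still letting them grow when a task requires it. We ask what that growth costs. Consider an $n\times n$ layer trained by gradient flow on a convex task of fixed dimension, with learning rate $\kappa$ on the singular values. We prove that the layer first solves the task under a spectral ball constraint that was never imposed. It stays at this solution until time $(1+o(1))\frac{\pi}{2\lambda}\sqrt{n/(\kappa\log n)}$, where $\lambda$ is the largest Lagrange multiplier of the constraint. It then escapes by raising a bounded number of singular values, the largest by order $\kappa^{1/3}$. For $1\le\kappa\le n^{1-\gamma}$, the waiting time and the excess spectral norm therefore obey
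$$(\text{time})^2\times(\text{excess norm})^3\asymp n/\log n .$$
At $\kappa=n$ the spectral norm reaches $n^{1/3-o(1)}$ before the loss has moved. No learning rate keeps both quantities bounded in the width, although an ordinary dense matrix does. We also show that any other update rule for the singular values can keep both bounded only by raising a constant fraction of the spectrum.

## 1 INTRODUCTION

Large spectral norms have been linked to the loss of generalization in continually trained networks. Anonymous (2027) show that one large singular value per layer is enough to make training follow its linearization, and call this the *spectral lazy regime*. One of their remedies is SVP, which makes the singular values trainable parameters in their own right. The aim is to remove incidental growth of the spectral norm and keep the growth that the task needs. Their experiments confirm that SVP settles at smaller norms than a dense matrix.

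We study the second half of this aim. *When a task needs a larger singular value, how long does SVP take to supply it, and how large is the one it supplies?* Anonymous (2027) judge a norm constraint by whether its behaviour is independent of the width, and we apply the same test to SVP.

There is reason to expect difficulty. Mishra et al. (2014) observed numerically that a diagonal middle factor slows Riemannian optimization. Levin et al. (2025) showed that this factorization can have spurious critical points where singular values coincide. Lion et al. (2025) suggest that the second fact may explain the first. They and Wei et al. (2026) obtain convergence rates by using a full middle factor instead. To our knowledge, no earlier work determines the slowdown for a diagonal factor or identifies an overshoot of the spectral norm.

The mechanism is a race. A low-rank gradient is spread over all $n$ pairs of singular vectors, so each singular value receives a share of order $1/n$. A singular value that gets slightly ahead turns its singular vectors toward the gradient, which increases its share. The luckiest pairs run away in finite time. A larger learning rate shortens the wait, but it gives the singular vectors less time to turn, and the singular value must overshoot to compensate.

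Our contributions are the following.

- We find the length of the wait, including its leading constant, and the order of the overshoot (Theorem 1).
- We prove that no learning rate makes both width-independent, for any initial spectrum (Theorem 2).
- We show that other optimizers for the singular values avoid the trade-off only by raising a constant fraction of them (Theorem 3).
- We show that the stall does not require tied singular values (Proposition 4), and that the spectrum also freezes in deep nonlinear networks (Theorem 5).

## 2 THE COST OF GROWING A SINGULAR VALUE

### 2.1 Setup and Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $|\cdot|$ for the Euclidean norm. An event holds *w.h.p.* if its probability tends to one as $n\to\infty$.

**Layer and Dynamics** Let $W=A\,\mathrm{diag}(s)B^\top$, where $A,B\in O(n)$ have columns $a_i,b_i$ and $s\in[0,\infty)^n$. For a loss $\mathcal L$ with gradient $G=\nabla_W\mathcal L$, Riemannian gradient flow is
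$$\dot A=\tfrac12(WG^\top-GW^\top)A,\qquad \dot B=\tfrac12(W^\top G-G^\top W)B,\qquad \dot s_i=-\kappa\,a_i^\top Gb_i. \tag{1}$$
We set $\dot s_i=0$ when $s_i=0$ and the right side is negative. The rate $\kappa$ may depend on $n$. The initial factors $A_0,B_0$ are independent and Haar distributed, and $s(0)\in[0,1]^n$ is deterministic. The choice $s(0)=\mathbf 1$ is orthogonal initialization.

**Task** The layer sits between a fixed embedding $V\in\mathbb R^{n\times d}$ and a fixed readout $U\in\mathbb R^{n\times k}$, both with orthonormal columns:
$$\mathcal L(W)=\ell(F),\qquad F=U^\top WV,\qquad H=H(F):=-\nabla\ell(F).$$
The dimensions $k,d$ and the function $\ell$ do not depend on $n$. Let $F_*$ minimize $\ell$ over the spectral ball $\{\|F\|\le1\}$, and put $H_*=H(F_*)$ and $\lambda=\|H_*\|$.

**Assumption 1** (The task needs a larger norm)**.** The function $\ell$ is real-analytic and strongly convex, and its unconstrained minimizer has spectral norm greater than $1$.

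**Assumption 2** (Strict complementarity)**.** The rank of $H_*$ equals the number of singular values of $F_*$ that equal $1$.

For example, $\ell(F)=\frac12\|F-F^\natural\|_F^2$ satisfies both if $\|F^\natural\|>1$ and $1$ is not a singular value of $F^\natural$. In that case $\lambda=\|F^\natural\|-1$.

**Escape Time** We study the first time at which the layer beats every matrix in the unit ball by a margin $\varepsilon$:
$$T_\varepsilon=\inf\{t:\ \ell(F_t)\le\ell(F_*)-\varepsilon\}.$$
A dense matrix trained by $\dot W=-G$ has $\dot F=H$ and $W_t=W_0+U(F_t-F_0)V^\top$. For small $\varepsilon$, its escape time and spectral norm are thus bounded independently of $n$.

### 2.2 A Plateau Followed by a Spike

If the singular values are held at $1$ and $F_0=0$, then $F$ follows the width-free equation
$$\dot{\bar F}=\mathcal R(\bar F):=H(\bar F)-\bar FH(\bar F)^\top\bar F,\qquad \bar F_0=0. \tag{2}$$
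Lemma 6 shows that $\bar F_t\to F_*$ exponentially fast.

**Theorem 1** (Stall and spike)**.** *Let Assumptions 1–2 hold, let $s(0)=\mathbf 1$, and let $1\le\kappa\le n^{1-\gamma}$ for a fixed $\gamma>0$. Set*
$$T_n=\frac{\pi}{2\lambda}\sqrt{\frac{n}{\kappa\log n}}.$$
*For every $\beta>0$ there is $\varepsilon_0>0$ with the following property. For all $\varepsilon\in(0,\varepsilon_0)$ and $\alpha\in(0,1)$ there is a constant $K$ such that, for large $n$, with probability at least $1-\beta$:*

*(i) For all $t\le(1-\alpha)T_n$,*
$$\max_i|s_i(t)-1|\le K\sqrt{\kappa\log n/n},\qquad \|F_t-\bar F_t\|\le K/\log n .$$

*(ii) The escape time satisfies $|T_\varepsilon/T_n-1|\le K\log\log n/\log n$.*

*(iii) At time $T_\varepsilon$, all but at most $K$ singular values lie within $n^{-\gamma/3}$ of $1$, and*
$$\kappa^{1/3}/K\le\|W_{T_\varepsilon}\|-1\le K\kappa^{1/3}.$$

Part (i) says that wide SVP behaves like a spectral ball constraint whose radius is set by the initialization. Parts (ii) and (iii) give a relation in which the learning rate cancels:
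$$T_\varepsilon^2\,\big(\|W_{T_\varepsilon}\|-1\big)^3\asymp n/\log n .$$
Throughout this range of rates, either the time or the norm is at least of order $(n/\log n)^{1/5}$.

For large $\kappa$, the matrix in (iii) consists of a few large singular values and a bounded orthogonal remainder. This is the shape that Anonymous (2027) use to model the spectral lazy regime. Here SVP produces it within one noiseless task whose solution has bounded norm. When $k=d=1$ the spike never shrinks afterwards (Appendix B.3).

To see where the formulas come from, take $k=d=1$ and let $p=(U^\top a_i)^2+(V^\top b_i)^2$ be the overlap of one pair with the task. On the plateau, $\delta=s_i-1$ approximately satisfies $\dot p=\lambda\delta p$ and $\dot\delta=\lambda\kappa p/2$. Hence
$$\kappa p=\omega^2+\delta^2,\qquad \delta=\omega\tan(\lambda\omega t/2),\qquad \omega^2=\kappa p(0).$$
The largest overlap at the start of the plateau is about $4\log n/n$, and its tangent has a pole at $T_n$. The pair changes the output by order $\delta p\approx\delta^3/\kappa$, so it matters only once $\delta$ is of order $\kappa^{1/3}$. The proof in Appendix C controls the interaction of all $n$ pairs up to that point.

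### 2.3 Faster Rates Inflate the Spectral Norm

Each gradient $a_i^\top Gb_i$ is typically of order $1/n$. Asking for order-one updates, in the spirit of Yang & Hu (2021), therefore suggests $\kappa=n$. The next result covers this choice and all the others.

**Theorem 2** (No width-independent rate)**.** *Let Assumption 1 hold and let $s(0)\in[0,1]^n$ be arbitrary.*

*(i) If $n/\log n\ll\kappa\ll n\log n$, then for every $\alpha>0$, w.h.p. there is a time $t=o(1)$ with*
$$\|W_t\|\ge n^{1/3-\alpha}\qquad\text{and}\qquad\sup_{u\le t}\|F_u\|=o(1).$$

*(ii) For every sequence of rates $\kappa=\kappa_n>0$ and all fixed $\varepsilon,R>0$,*
$$\mathbb P\Big(T_\varepsilon\le R\ \text{ and }\ \sup_{t\le T_\varepsilon}\|W_t\|\le R\Big)\to0 .$$

The rate $\kappa=n$ suits a typical singular value. The luckiest one receives about $\log n$ times more gradient and runs away before the typical ones have moved. The proof is in Appendix D.

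## 3 CAN THE TRADE-OFF BE AVOIDED?

The three results of this section are proved in Appendix B.

### 3.1 Does Another Optimizer Help?

Anonymous (2027) train vector parameters with the Lion optimizer, whose sign updates give no advantage to a lucky coordinate. We therefore allow the singular values to move in any way at all.

**Theorem 3** (Fast bounded growth has high rank)**.** *W.h.p. over $A_0,B_0$, the following holds. Let $s(t)\in[0,R]^n$ be any path, and let $G_t=-UH_tV^\top$ for any $H_t$ with $\|H_t\|\le\Lambda$. Suppose each column of $A$ and $B$ moves at most $\Gamma$ times as fast as (1) prescribes. If $\|F_t\|\ge1+2\varepsilon$, then*
$$\#\{i:\ s_i(t)>1+\varepsilon\}\ \ge\ c\,\varepsilon^2R^{-2}e^{-4\Gamma R\Lambda t}\,n,$$
*where $c>0$ depends only on $k$ and $d$.*

The theorem allows any task sequence and any optimizer or constraint for $s$. The speed condition holds for gradient flow. It also holds for the flow of momentum-free Muon with a fixed number of Newton–Schulz steps and a stabilized normalization, since that update multiplies the gradient on the left by a bounded matrix. A dense layer can make $\|F\|\ge1+2\varepsilon$ with a rank-one change. To do so in bounded time with bounded norm, SVP needs $\Omega(n)$ singular values above $1+\varepsilon$.

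### 3.2 Are Tied Singular Values to Blame?

Theorem 1 starts from equal singular values, the degenerate case identified by Levin et al. (2025). A crowded top of the spectrum is already enough for a long stall.

**Proposition 4** (Stall without ties)**.** *Let Assumption 1 hold with $k=d=1$, and let $\kappa,T\ge1$. There is $C=C(\ell)$ such that, if at least $C\kappa T^2\log n$ entries of $s(0)$ lie in $[1-1/T,1]$, then w.h.p. $\|W_t\|\le1+1/T$ for all $t\le T$.*

Take $s(0)$ to be the quantiles of the quarter-circle law, the limiting spectrum of a Gaussian initialization. These are distinct, and order $nT^{-3/2}$ of them lie in the window. The stall then lasts at least order $(n/(\kappa\log n))^{2/7}$. We do not prove a matching upper bound for this spectrum.

### 3.3 What Happens in a Nonlinear Network?

Consider a loss $\mathcal L\ge0$ of a fixed number of $n\times n$ SVP layers $W_l$ with independent orthogonal initializations. Any further parameters $\theta$ follow ordinary gradient flow from a deterministic $\theta_0$.

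**Theorem 5** (Frozen spectra)**.** *Suppose that for each $R$, on the set $\{\max_l\|W_l\|\le2,\ |\theta-\theta_0|\le R\}$, the loss, the operator norm of its Hessian and each $\|\nabla_{W_l}\mathcal L\|_*$ are bounded independently of $n$. Then for fixed $\kappa$ and $T$, every SVP layer satisfies*
$$\sup_{t\le T}|s(t)-\mathbf 1|=O_{\mathbb P}(n^{-1/2}).$$

The hypothesis holds in two standard models with squared loss, bounded data, $\sigma(0)=0$ and bounded $\sigma',\sigma''$. One is the bias-free MLP of any fixed depth whose first and last layers start with bounded spectral norm. The other is the mean-field layer $\frac1n\sum_jc_j\sigma(\sqrt n\,(Wh(x))_j)$ with fixed $|c_j|\le1$ and $|h(x)|\le1$. In both, the gradient is an average of bounded rank-one matrices, and the Hessian bound follows from the chain rule and $\sum_j|\sigma''(z_j)|\dot z_j^2\le\|\sigma''\|_\infty|\dot z|^2$. At large width the hidden spectra of these networks stay fixed whatever the task asks for.

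## 4 CONCLUSION

Under gradient flow, wide SVP keeps the spectral norm small because its singular values barely receive a gradient. Growth that the task needs arrives late, overshoots, or is spread over a constant fraction of the spectrum.

Our sharp result concerns the first escape from the plateau for one layer between fixed maps. We do not analyze later plateaus, minibatch noise, momentum on the orthogonal factors or test error. The results therefore do not contradict the experiments of Anonymous (2027). They suggest that the choice of optimizer for the singular values matters, and that evaluations of SVP should track the whole spectrum across widths.

## AI USE STATEMENT

An AI system derived the results and wrote this text. The proofs have not been machine-checked, and no experiments were run.

# Appendices

## A OTHER WORKS

**Factorizations with a diagonal middle factor.** Such factorizations have been used to stabilize recurrent networks (J. Zhang et al., 2018) and to allocate adapter ranks (Q. Zhang et al., 2023). Hou et al. (2025) constrain the outer factors to Frobenius balls, analyze the fixed points, and observe that a few columns take over. With $\kappa=0$, equation (1) is an isospectral flow of the kind studied by Brockett (1991) and Helmke & Moore (1994).

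**Races between components.** In tensor factorization from a small initialization, the best-aligned component grows abruptly while the others stay small (Ge et al., 2021; Razin et al., 2021). We borrow this picture. The relation $\kappa p\approx\omega^2+\delta^2$ is an approximate form of the balancedness law of Du et al. (2018). In our setting the initialization is not small. The small parameter comes from the width, and the race takes place on top of a constrained optimum that the racing pairs themselves maintain.

## B PROOFS OF THE RESULTS IN SECTION 3

### B.1 Conventions

Constants $C,c>0$ may change between lines. They depend only on $\ell$ and $\gamma$ unless stated otherwise, and $\tilde O$ hides powers of $\log n$. Along (1),
$$-\dot{\mathcal L}=\|\dot A\|_F^2+\|\dot B\|_F^2+|\dot s|^2/\kappa. \tag{3}$$
Since $\|F_0\|\le1$, strong convexity keeps $F_t$ and $H_t$ in a fixed compact set.

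**Modes.** Put $x_i=U^\top a_i$, $y_i=V^\top b_i$ and $z_i=(x_i,y_i)$. We call $(z_i,s_i)$ a *mode*. Then $\sum_ix_ix_i^\top=I$, $\sum_iy_iy_i^\top=I$ and $F=\sum_is_ix_iy_i^\top$. Define
$$J(F)=\frac12\begin{pmatrix}0&H\\H^\top&0\end{pmatrix},\quad M(F)=\frac12\begin{pmatrix}-FH^\top&H\\H^\top&-F^\top H\end{pmatrix},\quad\Sigma(F)=\begin{pmatrix}I&F\\F^\top&I\end{pmatrix}.$$
Substituting $G=-UHV^\top$ in (1) gives
$$\dot z_i=\big(M(F)+(s_i-1)J(F)\big)z_i,\qquad\dot s_i=\kappa\,z_i^\top J(F)z_i, \tag{4}$$
with the same convention at $s_i=0$. Differentiating $F$ gives $\dot F=\mathcal R(F)+\mathcal E$, where
$$\mathcal E=\sum_i\Big[\dot s_i\,x_iy_i^\top+\tfrac12(s_i^2-1)\big(Hy_iy_i^\top+x_ix_i^\top H\big)\Big]. \tag{5}$$

**Initialization.** The matrices $A_0^\top U$ and $B_0^\top V$ can be realized as polar factors of independent Gaussian matrices, and $\mathbb E\|F_0\|_F^2\le kd/n$. So there are i.i.d. $g_i\sim N(0,I_{k+d})$ such that, w.h.p.,
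$$\sqrt n\,z_i(0)=\big(I+O(n^{-1/3})\big)g_i,\quad\max_i|g_i|^2\sim2\log n,\quad\sum_i|z_i(0)|^4\le\frac Cn,\quad\|F_0\|\le n^{-1/3}. \tag{6}$$

### B.2 Proof of Theorem 3

The velocity that (1) prescribes for $a_i$ is $\frac12(WG^\top a_i-s_iGb_i)$. Its norm is at most $\frac12R\Lambda(|x_i|+|y_i|)$, and the same bound holds for $b_i$. Hence $|\dot z_i|\le\Gamma R\Lambda|z_i|$.

Let $I=\{i:s_i(t)>1+\varepsilon\}$. Capping the singular values at $1+\varepsilon$ leaves a matrix of norm at most $1+\varepsilon$. By Grönwall's inequality, Cauchy–Schwarz and (6),
$$\varepsilon\le R\sum_{i\in I}|z_i(t)|^2\le R\,e^{2\Gamma R\Lambda t}\sqrt{C|I|/n},$$
where $C$ depends only on $k,d$. Rearranging proves the claim. □

### B.3 Proof of Proposition 4

States with $H=0$ are equilibria, so the scalar $H$ keeps its sign. By symmetry take $H>0$. The numbers $w_i^\pm=(x_i\pm y_i)^2/4$ sum to $1$, and (4) gives
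$$\dot w_i^\pm=H(\pm s_i-F)w_i^\pm,\qquad|\dot s_i|\le\kappa H(w_i^++w_i^-).$$
Let $\mathcal W$ be the set of the $m$ indices with $s_j(0)\ge1-1/T$. Suppose $t\le T$ and no singular value has yet moved by more than $1/T$. Then $\pm s_i-s_j\le3/T$ for every $i$ and every $j\in\mathcal W$, so
$$w_i^\pm(t)\,w_j^+(0)\le C\,w_i^\pm(0)\,w_j^+(t).$$
Sum over $j\in\mathcal W$. W.h.p. $\sum_{j\in\mathcal W}w_j^+(0)\ge m/(4n)$ and $\max_iw_i^\pm(0)\le C\log n/n$, so $w_i^\pm(t)\le C\log n/m$. Each singular value has thus moved by at most $C\kappa T\log n/m\le1/(2T)$. By continuity the supposition holds up to time $T$. □

The same setting gives the remark after Theorem 1. We have $\frac d{dt}(x_iy_i)\ge-HFx_iy_i$, so once $\dot s_i=\kappa Hx_iy_i$ is positive it stays positive.

### B.4 Proof of Theorem 5

Compare with the flow that has $\kappa=0$ and the same initial point. In that flow each layer solves $\dot W=WG^\top W-G$. Thus $B_t=O_tB_0$ and $A_t=W_tB_t$, where $W_t$ and $O_t$ are orthogonal and depend only on the initial products $W_l(0)$. The factor $B_0$ is Haar distributed and independent of those products.

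With $N=O_t^\top W_t^\top G_tO_t$ we have $a_i^\top Gb_i=b_i(0)^\top Nb_i(0)$. The fourth moments of a uniform unit vector give, conditionally on the products,
$$\mathbb E\sum_i(a_i^\top Gb_i)^2=\frac{(\operatorname{tr}N)^2+\frac12\|N+N^\top\|_F^2}{n+2}\le\frac{3\|G_t\|_*^2}{n}.$$

Both flows satisfy $|\theta_t-\theta_0|^2\le T\mathcal L(0)$. While $|s-\mathbf 1|\le\frac12$ in all layers, the vector field is Lipschitz in Frobenius norm with a width-free constant, since every matrix factor in (1) has bounded spectral norm. The comparison flow solves the true equations up to the defect $\kappa(a_i^\top Gb_i)_i$. The time integral of its norm is $O_{\mathbb P}(n^{-1/2})$ by the display. Grönwall's inequality gives the same bound on the distance between the flows, which also keeps $|s-\mathbf 1|<\frac12$ w.h.p. □

## C PROOF OF THEOREM 1

### C.1 The flow with fixed singular values

**Lemma 6** (Implicit constraint)**.** *Let Assumptions 1–2 hold, and let $\dot\Phi=M(\bar F_t)\Phi$ with $\Phi_0=I$.*

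*(i) $\Phi_t\Phi_t^\top=\Sigma(\bar F_t)$, and $\bar F_t\to F_*$ exponentially fast.*

*(ii) With $J_*=J(F_*)$, we have $M(F_*)=J_*-|J_*|$. The matrix $\Sigma(F_*)$ commutes with $J_*$, and equals $2$ on its positive eigenspaces and $0$ on its negative ones.*

*(iii) There is $r_0>0$ such that, if $\dot F=\mathcal R(F)+\mathcal E$ and $h:=\|F_{t_0}-F_*\|+\int_{t_0}^t\|\mathcal E\|\le r_0$, then*
$$\sup_{[t_0,t]}\|F-F_*\|+\int_{t_0}^t\|F-F_*\|\le Ch .$$

*Proof. Convergence.* Multiplying out shows that $\dot\Sigma=M\Sigma+\Sigma M^\top$ along (2). So $\Sigma(\bar F_t)=\Phi_t\Phi_t^\top$, which gives $\|\bar F_t\|\le1$ and $\|\Phi_t\|\le\sqrt2$.

By (5), $\bar F_t$ is the image of a solution of (1) with $\kappa=0$, $s=\mathbf 1$, $n=k+d$ and $F_0=0$. Every gradient trajectory of an analytic function on a compact analytic Riemannian manifold converges (Łojasiewicz, 1984). Hence $\bar F_t$ has a limit $F$, which satisfies $H=FH^\top F$.

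*Identifying the limit.* Choose bases in which $F$ is diagonal with entries $\sigma_j\in[0,1]$, and put $\sigma_j=0$ for $j>\min(k,d)$. The equation reads $H_{ij}=\sigma_i\sigma_jH_{ji}$. So $H$ vanishes outside the block where $\sigma_i=\sigma_j=1$ and is symmetric on it. After rotating that block, $H$ is diagonal with real entries $\lambda_j$. Then $M(F)$ is symmetric, with eigenvalue $-\lambda_j$ on $(e_j,-e_j)$ for $j$ in the block.

Suppose some $\lambda_j<0$. Let $P$ project onto the positive eigenspaces of $M(F)$, and let $b$ be its least positive eigenvalue. For large $t$, solutions of $\dot z=M(\bar F_t)z$ satisfy
$$\tfrac d{dt}|Pz|\ge b|Pz|-\tfrac b{10}|z|,\qquad\tfrac d{dt}|P^\perp z|\le\tfrac b{10}|z|.$$
The cone $|Pz|\ge|P^\perp z|$ is then invariant, and nonzero solutions in it grow exponentially. This contradicts $\|\Phi_t\|\le\sqrt2$.

So all $\lambda_j\ge0$, and $\langle H,F\rangle=\|H\|_*\ge\langle H,F'\rangle$ whenever $\|F'\|\le1$. By convexity $F=F_*$. Part (ii) can be read off from the diagonal forms.

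*Stability.* The derivative of $\mathcal R$ at $F_*$ is $-(\mathcal K\mathcal H+\mathcal N)$, where $\mathcal H=\nabla^2\ell(F_*)\succ0$ and
$$(\mathcal KZ)_{ij}=Z_{ij}-\sigma_i\sigma_jZ_{ji},\qquad(\mathcal NZ)_{ij}=(\lambda_i+\lambda_j)Z_{ij}.$$
Here $\mathcal K$ and $\mathcal N$ are positive semidefinite and commute. The range of $\mathcal K$ is therefore invariant under $\mathcal K\mathcal H+\mathcal N$. On it, this operator equals $\mathcal K(\mathcal H'+\mathcal K^{-1}\mathcal N)$, where $\mathcal H'$ is the compression of $\mathcal H$. That is a product of two positive definite operators, so its eigenvalues are positive. On the quotient, the operator acts as $\mathcal N$ does on $\ker\mathcal K$. This kernel consists of the symmetric matrices on the unit block, where $\mathcal N\succ0$ by Assumption 2.

The derivative thus has only negative eigenvalues. In a suitable Euclidean norm $|\cdot|_\circ$, near $F_*$,
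$$\tfrac d{dt}|F-F_*|_\circ\le-c|F-F_*|_\circ+C\|\mathcal E\|.$$
Integrating gives (iii) and the exponential rate in (i). □

### C.2 The motion of one mode

Let $J_0$ be symmetric with extreme eigenvalues $\pm\lambda_0/2\neq0$, and let $\Pi$ project onto its top eigenspace. Let $M_0\preceq0$ be symmetric, commute with $J_0$, and satisfy $M_0\Pi=0$. Put $D=\frac12I+|J_0|/\lambda_0$, so that $\frac12I\preceq D\preceq I$ and $|J_0|\preceq\frac{\lambda_0}2D$.

**Lemma 7** (Tangent law)**.** *There are $\zeta_1,C>0$, depending only on $J_0$, with the following property. Suppose*
$$\dot z=(M_0+E_t+\delta J_t)z,\qquad\dot\delta=\kappa z^\top J_tz,\qquad\delta(0)=0,$$
*where negative values of $\dot\delta$ may be replaced by $0$. Let $\zeta$ be nondecreasing, with*
$$\int_0^t\|E_u\|\,du+\|J_t-J_0\|\le\zeta(t)\le\zeta_1.$$
*Write $q=\kappa z^\top Dz$, $\omega^2=q(0)>0$ and $\rho=|\Pi^\perp z|/|\Pi z|$.*

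*(a) Let $\phi(t)=\frac{\lambda_0\omega}2\int_0^t(1+C\zeta)$. While $\phi<\pi/2$, we have $|\delta|\le2\omega\tan\phi$ and $q\le2\omega^2\sec^2\phi$.*

*(b) If also $\zeta':=\zeta+\rho(0)^2\le\zeta_1$, then*
$$q=(1+O(\zeta'))(\omega^2+\delta^2),\qquad\dot\delta=(1+O(\zeta'))\tfrac{\lambda_0}2(\omega^2+\delta^2),$$
*and both factors $1+O(\zeta')$ lie in $[\frac12,2]$.*

*Proof.* (a) Let $\Delta=\frac{\lambda_0}2\int_0^tq$. The bound on $|J_0|$ gives $|\delta|\le(1+C\zeta)\Delta$. Since $DM_0\preceq0$,
$$\dot q\le C\|E\|q+(1+C\zeta)\lambda_0|\delta|q\le C\|E\|q+(1+C\zeta)\,2\Delta\dot\Delta.$$
Grönwall's inequality gives $q\le(1+C\zeta)(\omega^2+\Delta^2)$. Hence $\frac d{dt}\arctan(\Delta/\omega)\le(1+C\zeta)\lambda_0\omega/2$, so $\Delta\le\omega\tan\phi$. Both bounds follow.

(b) Work on the maximal interval where $\rho\le\frac12$. There $z^\top J_tz>0$, so $\delta$ increases from $0$. Let $g>0$ be the gap below the top eigenvalue of $J_0$. Up to errors $O((\|E\|+\zeta\delta)|\Pi z|)$,
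$$\tfrac d{dt}|\Pi z|=\tfrac{\lambda_0}2\delta|\Pi z|,\qquad\tfrac d{dt}|\Pi^\perp z|\le\big(\tfrac{\lambda_0}2-g\big)\delta|\Pi^\perp z|.$$
Therefore $\dot\rho\le\delta(C\zeta-g\rho)+C\|E\|$, and so $\rho\le\rho(0)+C\zeta$. For small $\zeta_1$ the interval is the whole time range, and $\rho^2\le C\zeta'$.

Put $w=\kappa|\Pi z|^2=(1+O(\zeta'))q$. Then $\dot\delta=(1+O(\zeta'))\lambda_0w/2$ and
$$\dot w=(1+O(\zeta'))\,2\delta\dot\delta+O(\|E\|)\,w.$$
Since $\delta\dot\delta\ge0$, variation of constants gives $w=(1+O(\zeta'))(\omega^2+\delta^2)$. □

### C.3 Arrival on the plateau

Choose $t_0=C_0\log\log n$ so that $\|\bar F_t-F_*\|\le\log^{-4}n$ for $t\ge t_0$. On $[0,t_0]$, Grönwall factors $e^{Ct}$ are $\tilde O(1)$. While all $|s_i-1|\le1$, equations (4)–(6) give
$$|z_i|^2=\tilde O(1/n),\qquad|s_i-1|=\tilde O(\kappa/n),\qquad\|\mathcal E\|=\tilde O(\kappa/n). \tag{7}$$
Since $\kappa\le n^{1-\gamma}$, these bounds hold on all of $[0,t_0]$. Two further applications of Grönwall's inequality give $\|F_t-\bar F_t\|\le n^{-c}$ on this interval, and $|z_i(t_0)-\Phi_{t_0}z_i(0)|\le n^{-1/2-c}$.

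By Lemma 6(i), $\Phi_{t_0}=\Sigma(\bar F_{t_0})^{1/2}O$ for a deterministic orthogonal $O$. The matrix square root is $\frac12$-Hölder. So, w.h.p. and uniformly in $i$,
$$\sqrt n\,z_i(t_0)=\xi_i+O(\log^{-3/2}n),\qquad\xi_i:=\Sigma(F_*)^{1/2}Og_i. \tag{8}$$

For the rest of Appendix C take $J_0=J_*$, $M_0=M(F_*)$ and $\lambda_0=\lambda$, as Lemma 6(ii) permits. Define
$$v_i=n\,z_i(t_0)^\top Dz_i(t_0),\qquad\omega_i^2=\kappa v_i/n,$$
and let $\rho_i$ be the value of $\rho$ for mode $i$ at time $t_0$. Define $u_n$ by $\mathbb P(|\Pi\xi_1|^2>u_n)=1/n$.

**Lemma 8** (Few contenders)**.** *We have $u_n=4\log n+O(\log\log n)$. Given $\beta>0$ there is $K_0$, and for each $K_2\ge K_0$ there is $K_3$, such that for large $n$, with probability at least $1-\beta/2$:*

*(i) $\sum_iv_i^2\le Cn$, and at most $n^{1/5}$ modes have $v_i>0.9u_n$.*

*(ii) All $v_i\le u_n+K_0$. Some mode $i_*$ has $v_{i_*}>u_n-K_0$ and $\rho_{i_*}^2\le K_0/\log n$.*

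*(iii) The set $I=\{i:v_i>u_n-K_2\}$ has at most $K_3$ elements, and $\max_{i\in I}\rho_i=o(1)$.*

*Proof.* By (8), $v_i=\xi_i^\top D\xi_i+o(1)$. By Lemma 6(ii), $\xi^\top D\xi=|\Pi\xi|^2+Q$, where $|\Pi\xi|^2\sim2\chi_r^2$ with $r=\operatorname{rank}\Pi$. The term $Q\ge\frac12|\Pi^\perp\xi|^2$ is an independent weighted sum of $\chi_1^2$ variables.

The weights in $Q$ are strictly below $2$. Indeed $\Sigma(F_*)\preceq2I$, and the only other eigenspace with $D=1$ is the bottom eigenspace of $J_*$, where $\Sigma(F_*)=0$. Hence $\mathbb E(1+Q)e^{Q/4}<\infty$.

The tail $\psi(u)=\mathbb P(2\chi_r^2>u)$ is of order $(1+u)^{r/2-1}e^{-u/4}$ for $u\ge0$. This gives the size of $u_n$, and also $\psi(u-y)\le C(1+y)e^{y/4}\psi(u)$ for $u,y\ge0$. Conditioning on $Q$,
$$\mathbb P(\xi^\top D\xi>u,\ Q\ge y)\le C\psi(u)\,\mathbb E\big[(1+Q)e^{Q/4};\,Q\ge y\big].$$
With $y=0$, Markov's inequality gives the two counts and the upper bound in (ii). With $y=\sqrt{\log n}$, it gives the claim about $\rho_i$ in (iii). The moment bound is the law of large numbers.

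Finally, for large $K_0$ each $i$ independently satisfies $|\Pi\xi_i|^2>u_n-K_0+1$ and $|\Pi^\perp\xi_i|^2\le K_0$ with probability at least $ce^{K_0/4}/n$. So $i_*$ exists except with probability $\exp(-ce^{K_0/4})$. □

### C.4 Feedback on the task

We work on the events above, measure integrals from $t_0$, and consider $t\le t_0+2T_n$. Let $\delta_i=s_i-s_i(t_0)$ and $q_i=\kappa z_i^\top Dz_i$. Define the *load* of mode $i$ by
$$L_i(t)=\frac1\kappa\int_{t_0}^t\big(q_i+|\delta_i|+\delta_i^2\big)\,q_i .$$
By (7), $T_n\max_i|s_i(t_0)-1|\le n^{-c}$. Since $\sum_i|z_i|^2=k+d$, equation (5) gives $\int\|\mathcal E\|\le C\sum_iL_i+Cn^{-c}$.

Equation (4) has the form in Lemma 7, with $E_t=M(F_t)-M(F_*)+(s_i(t_0)-1)J(F_t)$. Put
$$\zeta(t)=C_1\Big(\frac1{\log n}+\sum_iL_i(t)\Big).$$
For large enough $C_1$, and as long as $\zeta$ is below a small constant, Lemma 6(iii) shows that $\|F_t-F_*\|\le\zeta(t)$ and that Lemma 7 applies to every mode with this $\zeta$.

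Let $t_1$ be the first time at which
$$\text{(A)}\ \sum_{i\in I}L_i=h_0,\qquad\text{(B)}\ \sum_{i\notin I}L_i=\frac{K_1}{\log n},\qquad\text{or}\qquad\text{(C)}\ t=t_0+2T_n.$$
The constant $h_0$ is chosen small enough that, up to $t_1$, the preceding paragraph applies and Lemma 7(b) holds for all $i\in I$. The constant $K_1$ is fixed below and does not depend on $K_0,K_2,K_3$. We show that only (A) can occur.

*The contenders barely affect the timing.* For $i\in I$, Lemma 7(b) gives $q_i\asymp\dot\delta_i\asymp\omega_i^2+\delta_i^2$. Changing variables from $t$ to $\delta_i$,
$$L_i\asymp\frac{\omega_i^2\delta_i+\delta_i^2+\delta_i^3}\kappa,\qquad\int L_i\,dt\le\frac C\kappa\int_0^{\delta_i}\frac{\omega_i^2x+x^2+x^3}{\omega_i^2+x^2}\,dx\le C\,\frac{\delta_i+\delta_i^2}\kappa\le C. \tag{9}$$
The last step uses $\delta_i^2\le C\kappa L_i\le C\kappa$ and $\kappa\ge1$. Thus these loads may reach a constant, but only briefly. Since $T_n/\log n\to\infty$, for large $n$,
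$$\int_{t_0}^{t_1}\zeta\le C(1+K_1)\frac{T_n}{\log n}+CK_3\le C'(1+K_1)\frac{T_n}{\log n}. \tag{10}$$

*Excluding (C).* Apply Lemma 7(b) to $i_*$ and use $\arctan(\delta_{i_*}/\omega_{i_*})<\pi/2$. Together with (10), this gives
$$\int_{t_0}^{t_1}(1+C\zeta)\le\frac\pi{\lambda\omega_{i_*}}\Big(1+\frac{K'}{\log n}\Big),\qquad K'=C(1+K_0+K_1).$$
The right side is $(1+o(1))T_n$, which excludes (C). It also bounds the phase of every mode in Lemma 7(a):
$$\phi_i(t_1)\le\frac\pi2\sqrt{\frac{v_i}{v_{i_*}}}\Big(1+\frac{K'}{\log n}\Big). \tag{11}$$

*Excluding (B).* If $v_i\le0.9u_n$, then $\phi_i\le0.96\cdot\frac\pi2$ for large $n$. Lemma 7(a) gives $q_i+\delta_i^2\le C\omega_i^2$ and $|\delta_i|\le C\omega_i^2T_n$. Therefore
$$L_i\le C\,\frac{\omega_i^4T_n^2}\kappa\le\frac{Cv_i^2}{n\log n}. \tag{12}$$
These loads sum to at most $C_2/\log n$, with $C_2$ independent of $K_0,\dots,K_3$. Fix $K_1=2C_2$.

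Next choose $K_2$ so large that (11) gives $\phi_i<\pi/2$ and $\cos\phi_i\ge1/\log n$ for every $i\notin I$. For these modes,
$$|\delta_i|\le2\omega_i\log n=\tilde O(\sqrt{\kappa/n}),\qquad q_i=\tilde O(\kappa/n),\qquad L_i=\tilde O(1/n). \tag{13}$$
At most $n^{1/5}$ of them have $v_i>0.9u_n$, so they add $o(1/\log n)$ to the total load. This excludes (B).

### C.5 Escape

Suppose that $\sum_{i\in I}L_i(t)\ge h$ at some $t\le t_1$, for a constant $h>0$. By (9), $|I|\le K_3$, $\omega_i\le1$ and $\kappa\ge1$, some $i\in I$ has
$$\delta_i(t)\ge c(h,K_3)\,\kappa^{1/3}. \tag{14}$$
This holds at $t_1$ with $h=h_0$. By (3) and $\dot\delta_i\ge c\delta_i^2$,
$$\ell(F_{t_0})-\ell(F_{t_1})\ge\frac1\kappa\int\dot\delta_i^2\ge c\,\frac{\delta_i(t_1)^3}\kappa\ge2\varepsilon_0,$$
where $\varepsilon_0>0$ is a constant determined by $h_0$ and $K_3$. The loss is monotone and $\ell(F_{t_0})=\ell(F_*)+o(1)$. Hence $t_0<T_\varepsilon\le t_1$ for every fixed $\varepsilon<\varepsilon_0$.

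*Part (iii).* At time $T_\varepsilon$ we have $\varepsilon\le C\|F-F_*\|\le C\zeta$, so $\sum_{i\in I}L_i\ge c\varepsilon$. The lower bound is then (14). The upper bound follows from $\delta_i^3\le C\kappa L_i\le C\kappa$ on $I$. The modes outside $I$ are covered by (7) and (13).

*Part (ii).* We have $T_\varepsilon\le t_1\le t_0+\frac\pi{\lambda\omega_{i_*}}(1+K'/\log n)$. Conversely, for the mode in (14), Lemma 7(a) forces $\phi_i(T_\varepsilon)\ge\pi/2-O(\omega_i)$. Both this mode and $i_*$ have $v_i=u_n+O(1)$. Using (10),
$$T_\varepsilon=\frac\pi\lambda\sqrt{\frac n{\kappa u_n}}\;\big(1+O(1/\log n)\big).$$
Substituting $u_n=4\log n+O(\log\log n)$ gives the claim.

*Part (i).* Times $t\le t_0$ were treated in C.3. For $t_0\le t\le(1-\alpha)T_n$, Lemma 8(ii) and (10) give $\phi_i\le(1-\alpha/2)\pi/2$ for all modes. So $|\delta_i|\le C_\alpha\omega_i$, and (12) holds for all modes with a constant depending on $\alpha$. Hence $\|F_t-F_*\|\le\zeta(t)\le C_\alpha/\log n$, while $\|\bar F_t-F_*\|\le\log^{-4}n$. □

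## D PROOF OF THEOREM 2

We now start Lemma 7 at time $0$, with $\delta_i=s_i-s_i(0)$, $M_0=0$, $J_0=J(0)$ and $\lambda_0=\|\nabla\ell(0)\|>0$. The matrix $E_t=M(F_t)+(s_i(0)-1)J(F_t)$ is bounded. Let
$$\Psi(t)=\sup_{u\le t}\sum_i|\delta_i(u)|\,|z_i(u)|^2.$$
Split $F=\sum_is_i(0)x_iy_i^\top+\sum_i\delta_ix_iy_i^\top$. The second sum has norm at most $\Psi$. The first has norm at most $1$, and its derivative has norm at most $C(1+\Psi)$ because $|\dot z_i|\le C(1+|\delta_i|)|z_i|$. For $t\le1$ we may therefore take
$$\zeta(t)=C\big(\|F_0\|+t+\Psi(t)\big)\ \ge\ \sup_{u\le t}\|F_u\|.$$

Put $v_i=n\,z_i(0)^\top Dz_i(0)$ and $\omega_i^2=\kappa v_i/n$. W.h.p. both $\max_i|g_i|^2$ and $\max_i|\Pi g_i|^2$ are $(2+o(1))\log n$. The index $i_*$ attaining the second maximum thus has $v_{i_*}\sim2\log n$ and $\rho(0)=o(1)$.

**Part (i).** We may assume $\alpha<1/3$. Let $R_n=n^{1/3-\alpha}$ and
$$T'=\frac{\pi}{\lambda_0\omega_{i_*}}\asymp\sqrt{\frac n{\kappa\log n}}\to0.$$
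Stop when $\max_i\delta_i=R_n$, when $t=(1+\alpha/8)T'$, or when $\zeta$ reaches a small constant $\zeta_\alpha$. Until then $|\delta_i|\le R_n$, since $\delta_i\ge-1$.

If $\zeta_\alpha$ is small enough, the modes with $v_i\le2(1-\alpha)\log n$ have $\phi_i\le(1-\alpha/4)\pi/2$. By Lemma 7(a) and (6), their contribution to $\Psi$ is at most
$$C_\alpha\,\kappa T'\sum_i|z_i(0)|^4\le C_\alpha\sqrt{\kappa/(n\log n)}\to0.$$

W.h.p. at most $n^{2\alpha}$ modes remain. For each of them, (4) gives $\frac d{dt}(|z_i|^2-\delta_i^2/\kappa)\le C|z_i|^2$. This also holds while $s_i=0$, because then $|\delta_i|\le1$. So $|z_i|^2\le C(\log n/n+R_n^2/\kappa)$, and these modes contribute at most
$$Cn^{2\alpha}R_n\big(\log n/n+R_n^2/\kappa\big)\to0.$$

Thus $\zeta=o(1)$ at the stopping time, which rules out the third condition. Lemma 7(b) for $i_*$ then bounds the stopping time by $(1+o(1))T'$, which rules out the second. So some $\delta_i$ reaches $R_n$ while $\sup\|F\|=o(1)$.

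**Part (ii).** By passing to subsequences it suffices to treat three cases.

*Case $\kappa=o(n)$.* While $t\le R$ and $\|W\|\le R$, equation (4) gives $|z_i|\le C_R|z_i(0)|$ and $|\delta_i|\le C_R\kappa|z_i(0)|^2$. So $\Psi\le C_R\kappa/n\to0$. Then $F$ is within $o(1)$ of the unit ball, and $\ell(F)\ge\ell(F_*)-o(1)$.

*Case $c_0n\le\kappa=o(n\log n)$.* By part (i), w.h.p. the norm exceeds $R$ before $F$ leaves the unit ball.

*Case $\kappa\ge c_0n\log n$.* Let $t'=hn/\kappa$, where $h>0$ is a small constant depending on $c_0$. While $t\le t'$ and $\zeta\le\zeta_1/2$, every phase satisfies $\phi_i\le Ch/\sqrt{c_0}\le1$. Lemma 7(a) gives $|\delta_i|\le Chv_i$ and $|z_i|^2\le Cv_i/n$, so $\zeta\le Ch+o(1)$. For small $h$ these bounds therefore hold up to $t'$, and $F$ stays in the unit ball. Lemma 7(b) then gives
$$\delta_{i_*}(t')\ge c\,\omega_{i_*}^2t'\ge ch\log n,$$
which exceeds $R$ for large $n$. □
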